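# A Short Proof of the Dynamic Regret Bound for Adaptive Representation Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model must often follow a drifting data distribution using small unlabeled batches. For this task, Zhang, Xie, Yao and Sugiyama proposed Ada-ReAlign, an ensemble of restarted gradient learners, and stated a dynamic regret bound of $\mathcal O(T^{2/3}V_T^{1/3})$ for convex losses. We give a self-contained proof that consists of two potential inequalities and needs neither adaptive regret nor an auxiliary partition of time. The earlier argument drops a logarithmic factor from a theorem it cites. We obtain the stated rate without that factor by choosing the step sizes, which the original theorem leaves unspecified. We also make explicit two conditions that the original uses tacitly, unbiased feedback and a variation that is not too small, and we show that the statement fails without them.

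## 1 Introduction

Test data rarely keep the distribution on which a model was trained. A learner that adapts online must therefore decide how much of its past to trust. A short memory gives noisy estimates, and a long memory gives outdated ones.

Ada-ReAlign [13] runs gradient descent with restart periods $1,2,4,\dots$ and aggregates these learners by AdaNormalHedge [7]. Theorem 1 of [13] bounds its dynamic regret by $\mathcal O(T^{2/3}V_T^{1/3})$, where $V_T$ is the total variation of the losses. The proof first bounds the regret on every interval and then converts this into dynamic regret. The interval bound is the hard part, and it is imported from [10, Theorem 3]. It is quoted as $\mathcal O(\sqrt{|I|})$, whereas the cited result is $\mathcal O(\sqrt{|I|\log T})$. With the latter, the conversion gives an extra factor of $\log^{1/3}T$, as in [11].

In this paper, we compare the ensemble with a single base learner over the whole horizon. Our contributions are the following.

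- (1) We analyze the restarted meta learner directly. The only estimate needed beyond convexity is $\cosh z\le e^{z^2/2}$.
- (2) We bound the dynamic regret of a base learner by one telescoping sum, which accounts for noise, drift and restarts together.
- (3) We match each learner's step size to the per-round cost of following that learner. This gives the rate claimed in [13], with explicit constants and with the restart schedule and meta learner unchanged.

**Organization.** Section 2 reviews earlier work. Section 3 gives the setting, the algorithm and the theorem, and Section 4 concludes. Appendix A contains the whole proof, which invokes no earlier regret bound. Appendix B gives counterexamples that explain the hypotheses.

## 2 Related Work

**Dynamic Regret under Function Variation.** Besbes, Gur and Zeevi [2] showed that $T^{2/3}V_T^{1/3}$ is the minimax rate for a known variation budget $V_T\ge1$. Ensembles without restarts adapt to an unknown variation [12, 1]. Closest to our Lemma 2 is Theorem 1 of Bai et al. [1], which gives a bound of the same form by way of piecewise constant comparators. These results concern other algorithms, whose meta learners are never reset.

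**Ensembles of Restarted Learners.** Dyadic windows were used for strongly adaptive regret in [5]. The simplest existing analysis we know for an ensemble like Ada-ReAlign has four parts: the sleeping experts theorem of [7], the static regret of gradient descent [14], the interval covering argument of [5, 10], and the conversion of [11]. It loses a logarithmic factor. Related losses have been avoided by adding a third layer [10] or by aggregating recursively [9]. Our Lemma 1 is a special case, up to lower-order terms, of the guarantee of Luo and Schapire [7]. We keep their plan of summing the potentials and give a short proof of its key inequality.

**Potential Arguments.** The $\cosh$ estimate is a familiar tool for Gaussian-type potentials [8]. We borrow the Moreau envelope as a potential for stochastic gradient steps from Davis and Drusvyatskiy [6]. Related ideas appear in work on proximal regret [3] and last-iterate bounds [4]. The envelope suits our problem because a uniformly small change in the loss causes a uniformly small change in the envelope, however far the minimizer moves.

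## 3 Algorithm and Theory

### 3.1 Problem Formulation

Representations $\phi$ range over a compact convex set $\mathcal W$ in a Euclidean space, with projection $\Pi$. The source model is $\phi_0\in\mathcal W$. In round $t\in[T]$, a fresh batch is drawn from a distribution $\mathcal D_t$. The distribution determines a loss $L_t$, and the batch gives an estimate $\widehat L_t$ of it. In [13],

$$L_t(\phi)=\|\mu_t-\mu_0\|_2^2+\lambda\|\Sigma_t-\Sigma_0\|_F^2$$

compares the mean and covariance of the features $\phi(\mathbf x)$ under $\mathcal D_t$ with those of the source. The proof does not use this particular form.

Let $\phi_t^*$ minimize $L_t$, and let $\mathbb E_t$ denote expectation given the batches before round $t$. We write

$$\Delta_t(\phi)=L_t(\phi)-L_t(\phi_t^*),\qquad v_t=\sup_{\phi\in\mathcal W}|L_t(\phi)-L_{t-1}(\phi)|,\qquad V_T=\sum_{t=2}^Tv_t .$$

The dynamic regret of the outputs $\phi_1,\dots,\phi_T$ is $\sum_t\Delta_t(\phi_t)$.

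### 3.2 Adaptive Representation Alignment

We recall Eqns. (4)–(6) of [13], including the projection and step size that its appendix adds. The classifier update does not affect $\phi_t$ and is omitted.

**Base Learner.** There are learners $i=0,\dots,K$, where $K=\lfloor\log_2T\rfloor$. Learner $i$ holds a model $\phi_t^i$ and two counters $R^i,C^i$. At the start of round $1$, and of every round divisible by $2^i$, it *restarts*: the model is set to $\phi_0$ and both counters to $0$. Between restarts,

$$\phi_{t+1}^i=\Pi\big[\phi_t^i-\eta_i\nabla\widehat L_t(\phi_t^i)\big].$$

The restarts divide $[T]$ into $n_i\le 1+T/2^i\le2T/2^i$ *windows*, each of length at most $2^i$.

**Meta Learner.** Let $\Phi(R,C)=\exp\big([R]_+^2/(3C)\big)$, with $\Phi(0,0)=1$, and let

$$w(R,C)=\tfrac12\big(\Phi(R+1,C+1)-\Phi(R-1,C+1)\big)\ge0 .$$

In round $t$, the meta learner forms probabilities $p_t^i\propto w(R^i,C^i)$ and outputs $\phi_t=\sum_ip_t^i\phi_t^i$. The probabilities are well defined because learner $0$ has just restarted and $w(0,0)>0$. It then computes

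$$\ell_t^i=\widehat L_t(\phi_t^i),\qquad r_t^i=\sum_jp_t^j\ell_t^j-\ell_t^i,$$

and adds $r_t^i$ to $R^i$ and $|r_t^i|$ to $C^i$. We call $\ell_t^i$ the *score* of learner $i$.

### 3.3 Theoretical Analysis

**Theorem 1.** *Suppose that $\mathcal W$ has diameter at most $D$ and that every $L_t$ is convex. Suppose also that, for all $t$ and all $\phi\in\mathcal W$,*

$$0\le\widehat L_t(\phi)\le1,\quad\|\nabla\widehat L_t(\phi)\|\le G,\quad\mathbb E_t\widehat L_t(\phi)=L_t(\phi),\quad\mathbb E_t\nabla\widehat L_t(\phi)=\nabla L_t(\phi).$$

*Set $\Lambda=3\ln\big(1+(K+1)T\big)$, $\varepsilon_i=\sqrt{\Lambda/2^i}$ and $\eta_i=D\varepsilon_i/G$. Then Ada-ReAlign satisfies*

$$\mathbb E\Big[\sum_{t=1}^TL_t(\phi_t)-\sum_{t=1}^TL_t(\phi_t^*)\Big]\le(6+3DG)\max\Big\{T^{2/3}V_T^{1/3},\ \sqrt{\Lambda T}\Big\}.$$

*In particular, the regret is $\mathcal O(T^{2/3}V_T^{1/3})$ whenever $V_T=\Omega(T^{-1/2}\log^{3/2}T)$, and hence for all $V_T\ge1$.*

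The proof is in **Appendix A.1**. The step sizes do not depend on $V_T$. No smoothness is assumed, and $\widehat L_t$ need not be convex. Other bounded losses can be rescaled affinely to $[0,1]$.

**Remark 1 (Small Variation).** Read literally, the bound in [13] vanishes at $V_T=0$, where it is false (Example 1). The discussion there assigns the rate $T^{2/3}$ to small $V_T$, in line with the convention $V_T\ge1$ of [2]. Theorem 1 implies this reading.

**Remark 2 (Biased Feedback).** Lemma 2 of [13] passes from true losses to empirical gradients with no bias term. Our unbiasedness hypothesis makes this explicit. It cannot be dropped, since the plug-in estimator in Eqn. (3) of [13] can incur linear regret (Example 2).

If the value and gradient biases are at most $\beta_t$ and $\beta'_t$ on $\mathcal W$, and $L_t\in[0,1]$, the bound holds with $\sum_t(2\beta_t+D\beta_t')$ added. Indeed, unbiasedness is used only in (1) and (6) below, which then lose $2\beta_t$ and $D\beta'_t$ respectively.

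For the alignment loss, four samples per batch suffice to remove the bias. With $z_j=\phi(\mathbf x_j)$ and $Q_{jk}=\frac12(z_j-z_k)(z_j-z_k)^\top$, independence shows that

$$\langle z_1-\mu_0,z_2-\mu_0\rangle+\lambda\langle Q_{12}-\Sigma_0,Q_{34}-\Sigma_0\rangle_F$$

has mean $L_t(\phi)$.

**Remark 3 (Step Sizes).** The step sizes above are $\sqrt\Lambda$ times the customary choice $D/(G\sqrt{2^i})$. For that choice, the same proof gives Theorem 1 with $V_T$ replaced by $\sqrt\Lambda\,V_T$: take $m=\sqrt\Lambda/\varepsilon_i^2$ in (2). The extra factor is then $\log^{1/6}T$, compared with $\log^{1/3}T$ from the adaptive regret argument. We do not claim a logarithm-free bound for that tuning.

**Remark 4 (Predicting after the Update).** In the appendix of [13], a base learner submits its model after stepping on the current batch. Our proof covers this timing if the scores lie in $[0,1]$ and are conditionally unbiased for the true losses of the submitted models. This holds for exact losses and for scores computed on held-out samples. Eqn. (1) then holds for the submitted models, and the extra step raises $L_t$ by at most $\eta_iG^2$. This adds $DGT\varepsilon_i$ to (3), so the constant becomes $6+4DG$. If the updated models are instead scored on the batch they were just fitted to, the bound can fail (Example 3).

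## 4 Conclusion

We derived the dynamic regret bound of Ada-ReAlign from one potential for each of its two layers. The argument does without optimistic mirror descent, interval coverings and piecewise constant comparators. It also shows that a slightly larger step size absorbs the logarithmic cost of the meta learner.

## References

[1] Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama, and Z.-H. Zhou. Adapting to online label shift with provable guarantees. *NeurIPS*, 2022.

[2] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5):1227–1244, 2015.

[3] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng. Proximal regret and proximal correlated equilibria: A new tractable solution concept for online learning and games. Preprint, 2025.

[4] L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

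[5] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

[6] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1):207–239, 2019.

[7] H. Luo and R. E. Schapire. Achieving all with no parameters: AdaNormalHedge. *COLT*, 2015.

[8] H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*, 2014.

[9] S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. *NeurIPS*, 2024.

[10] L. Zhang, S. Lu, and T. Yang. Minimizing dynamic regret and adaptive regret simultaneously. *AISTATS*, 2020.

[11] L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. *ICML*, 2018.

[12] Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. A simple online algorithm for competing with dynamic comparators. *UAI*, 2020.

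[13] Z.-Y. Zhang, Z. Xie, H. Yao, and M. Sugiyama. Test-time adaptation in non-stationary environments via adaptive representation alignment. *NeurIPS*, 2024.

[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

## A Theoretical Analysis

We first deduce the theorem from two lemmas, one for each layer, and then prove the lemmas.

### A.1 Proof of Theorem 1

*Proof.* Fix a learner $i$. All weights $p_t^j$ and models $\phi_t^j$ are determined before batch $t$ is drawn. Convexity and unbiasedness therefore give

$$L_t(\phi_t)-L_t(\phi_t^i)\le\sum_jp_t^jL_t(\phi_t^j)-L_t(\phi_t^i)=\mathbb E_t\,r_t^i.\tag{1}$$

Since $C^i\le2^i$, Lemma 1 shows that the $r_t^i$ sum to at most $\sqrt{\Lambda2^i}=2^i\varepsilon_i$ over each window. There are at most $2T/2^i$ windows. Adding the bound of Lemma 2, we obtain, for every $m>0$,

$$\mathbb E\sum_t\Delta_t(\phi_t)\le2T\varepsilon_i+\Big(\frac{2T}{2^i}+\frac Tm\Big)\frac{D^2}{2\eta_i}+\frac{\eta_iG^2T}2+2mV_T.\tag{2}$$

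Take $m=\varepsilon_i^{-2}$ and substitute $\eta_i=D\varepsilon_i/G$. Since $\Lambda\ge3\ln 2>2$, we have $2/2^i\le\varepsilon_i^2$, so

$$\mathbb E\sum_t\Delta_t(\phi_t)\le\Big(2+\frac32DG\Big)T\varepsilon_i+\frac{2V_T}{\varepsilon_i^2}.\tag{3}$$

Choose the largest $i\le K$ with $\varepsilon_i^3\ge V_T/T$. It exists because $\varepsilon_0>1\ge V_T/T$. The right side of (3) is then at most $(4+\frac32DG)T\varepsilon_i$. If $i=K$, then $T\varepsilon_i\le\sqrt{2\Lambda T}$. Otherwise $T\varepsilon_i=\sqrt2\,T\varepsilon_{i+1}\le\sqrt2\,T^{2/3}V_T^{1/3}$. Finally, $\sqrt2\,(4+\frac32DG)\le6+3DG$. $\square$

### A.2 Technical Lemmas

**Lemma 1 (Meta learner).** *For any scores in $[0,1]$, the counters satisfy $R^i\le\sqrt{\Lambda C^i}$ for every $i$ after every round.*

*Proof.* We claim that, for $|R|\le C$ and $|r|\le1$,

$$\Phi(R+r,C+|r|)\le\Phi(R,C)+w(R,C)\,r+1.\tag{4}$$

On the cone $|R|\le C$ we have $\Phi(R,C)=\sup_{a\ge0}\exp(aR-3a^2C/4)$. Thus $\Phi$ is jointly convex and nondecreasing in $R$. Let $A$ be the average of the two values $\Phi(R\pm1,C+1)$, so that these values equal $A\pm w(R,C)$. Convexity along the segment from $(R,C)$ to $(R+\operatorname{sgn}r,C+1)$ gives

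$$\Phi(R+r,C+|r|)\le(1-|r|)\,\Phi(R,C)+|r|A+w(R,C)\,r .$$

It therefore suffices to show that $A\le\Phi(R,C)+1$. We may assume $R\ge0$, because raising a negative $R$ to $0$ leaves $\Phi(R,C)$ unchanged and does not decrease $A$.

Put $x=\ln\Phi(R,C)\ge0$ and $\theta=1/(3C+3)\le1/3$, so that $\theta R^2=(1-3\theta)x$. We use, in turn, $[z]_+^2\le z^2$, $\cosh z\le e^{z^2/2}$, $(1+2\theta)(1-3\theta)\le1-\theta$, and the convexity of the exponential:

$$A\le e^{\theta(R^2+1)}\cosh(2\theta R)\le e^{\theta+(1+2\theta)\theta R^2}\le e^{\theta+(1-\theta)x}\le\theta e+(1-\theta)e^x\le1+\Phi(R,C).$$

This proves (4).

Now consider $\sum_i\big(\Phi(R^i,C^i)-1\big)$. This sum starts at $0$, its terms are nonnegative, and a restart sets a term to $0$. The choice of $p_t$ gives $\sum_iw(R^i,C^i)\,r_t^i=0$, so by (4) each round raises the sum by at most $K+1$. Hence $\Phi(R^i,C^i)\le1+(K+1)T$ throughout. Taking logarithms completes the proof. $\square$

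**Lemma 2 (Base learner).** *Under the assumptions of Theorem 1 on $\mathcal W$, $L_t$ and $\widehat L_t$, for any $\eta_i>0$ and $m>0$,*

$$\mathbb E\sum_{t=1}^T\Delta_t(\phi_t^i)\le\Big(n_i+\frac Tm\Big)\frac{D^2}{2\eta_i}+\frac{\eta_iG^2T}2+2mV_T .$$

*Proof.* Write $\eta=\eta_i$, $x_t=\phi_t^i$, $g_t=\nabla\widehat L_t(x_t)$, $y_t=\Pi[x_t-\eta g_t]$ and $B=D^2/(2\eta)$. For $x\in\mathcal W$, define the envelope

$$M_t(x)=\min_{u\in\mathcal W}\Big\{m\Delta_t(u)+\frac{\|x-u\|^2}{2\eta}\Big\}\ge0.$$

Taking $u=\phi_t^*$ shows that $M_t\le B$. Since $|\Delta_t-\Delta_{t-1}|\le2v_t$ everywhere, we also have $M_t-M_{t-1}\le2mv_t$.

Let $u_t$ be the unique minimizer in $M_t(x_t)$. It is determined before batch $t$ is drawn, and $m\Delta_t(u_t)\le M_t(x_t)\le B$. We use $u_t$ as a candidate in $M_t(y_t)$. Because projection does not increase the distance to $u_t$,

$$M_t(y_t)-M_t(x_t)\le\frac{\|x_t-\eta g_t-u_t\|^2-\|x_t-u_t\|^2}{2\eta}\le-\langle g_t,x_t-u_t\rangle+\frac{\eta G^2}2.\tag{5}$$

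By unbiasedness and convexity,

$$\mathbb E_t\langle g_t,x_t-u_t\rangle=\langle\nabla L_t(x_t),x_t-u_t\rangle\ge\Delta_t(x_t)-\Delta_t(u_t)\ge\Delta_t(x_t)-\frac Bm.\tag{6}$$

Together, (5) and (6) give

$$\mathbb E\,\Delta_t(x_t)\le\mathbb E\big[M_t(x_t)-M_t(y_t)\big]+\frac Bm+\frac{\eta G^2}2 .$$

In a window $[a,b]$ we have $y_{t-1}=x_t$ for $a<t\le b$. The bracketed terms therefore sum to

$$M_a(x_a)-M_b(y_b)+\sum_{t=a+1}^b\big(M_t(x_t)-M_{t-1}(x_t)\big)\le B+2m\sum_{t=a+1}^bv_t .$$

Summing over the $n_i$ windows proves the lemma. $\square$

## B Counterexamples

These examples support Remarks 1, 2 and 4 and are not part of the proof. All three have $V_T=0$.

**Example 1 (No variation).** Let the loss be fixed and let $\phi_0$ be suboptimal. The first round has positive regret, and no round has negative regret. Yet $T^{2/3}V_T^{1/3}=0$.

**Example 2 (Plug-in loss).** Let $\phi(x)=ax$ with $a\in[2/3,1]$, and let the source model have $a=2/3$. Source inputs are uniform on $\{\pm3/2\}$, so $\mu_0=0$ and $\Sigma_0=1$. Each test batch is one uniform sample from $\{\pm1\}$, and $\lambda=1$.

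Then $L_t(a)=(a^2-1)^2$, which is convex on the domain. The plug-in loss is $\widehat L_t(a)=a^2+1$, which is increasing there. Every learner therefore stays at $a=2/3$, whatever the step sizes, and the regret is $25T/81$.

**Example 3 (Scoring on the fitted batch).** Let $\phi=(a,b)\in[-1,1]\times[0,20]$ and $\widehat L_t(\phi)=(a-\xi_t)^2/4$, where the $\xi_t$ are independent uniform signs. Then $\Delta_t(\phi)=a^2/4$, $G=1$ and $D\ge20$. Use the step sizes of Theorem 1, but let each learner submit its updated model and be scored by $\widehat L_t$ at that model.

For large $T$, some learner has $1/10\le\varepsilon_i\le\sqrt2/10$. Its step size is at least $2$, so it always submits $a=\xi_t$ and scores $0$. Thus $r_t^i$ is the weighted average score, and $R^i=C^i$. Lemma 1 gives $R^i\le\Lambda$ in each window. By convexity, the first coordinates $a_t$ of the outputs satisfy

$$\sum_t\frac{(a_t-\xi_t)^2}4\le\sum_tr_t^i\le n_i\Lambda\le2T\varepsilon_i^2\le\frac T{25}.$$

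Since $a_t^2+(a_t-\xi_t)^2\ge1/2$, the regret is at least $T/8-T/25>T/12$.
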